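# The Price of Corners in Boundary Detection: An Exact Planar Rate and Its Failure in Four or More Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an object from $n$ randomly located noisy pixels when the object is an intersection of $J$ regions, each bounded by the graph of a $\beta$-Hölder function. For planar images and fixed $J$, Kim and Ohn (2026) obtained the symmetric difference rate $n^{-\beta/(\beta+1)}$ up to a logarithm. Under their assumptions on pixel locations and intensities, we show that this rate holds uniformly in $J$ exactly when $\beta\le2$. For $\beta>2$, the planar minimax rate is $\min\{(J^{1-2/\beta}/n)^{\beta/(\beta+1)},n^{-2/3}\}$, with no logarithmic gap. We then show that the factor $J^{1-2/\beta}$ is not dimension-free. For every $\beta>2$ and every image dimension $d\ge4$, a construction from the geometry of numbers forces a strictly larger power of $J$. For the uniform entropy of the boundaries, the power increases already at $d=3$, and for fixed $\beta>2$ its distance from one is of exact order $1/d$. The symmetric difference rate for $d=3$ remains open.

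## 1 Introduction

Boundary detection is the problem of locating an object $\Gamma_\star\subset[0,1]^d$ in a noisy image. We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, with
$$X\sim\mathsf Q,\qquad Y\mid X\sim F_{\rm in}\mathbb 1(X\in\Gamma_\star)+F_{\rm out}\mathbb 1(X\notin\Gamma_\star).$$
The error of an estimator is the Lebesgue measure $\lambda(\widehat\Gamma\triangle\Gamma_\star)$.

For $d=2$, Kim and Ohn (2026) proved that a neural network trained with a weighted hinge loss has error $O(n^{-\beta/(\beta+1)}\log n)$. To allow corners, they take $\Gamma_\star$ to be an intersection of $J$ half-space-like regions with $\beta$-Hölder boundaries. Their exponent of $n$ is optimal, but $J$ is fixed and enters an unspecified constant.

The role of $J$ is not evident. Covering each piece separately gives the rate $(J/n)^{\beta/(\beta+d-1)}$. This looks wasteful, since only one piece is visible at a typical boundary point. On the other hand, a piece can reappear on the boundary arbitrarily often. We therefore ask:

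> *By what factor does an intersection of $J$ smooth pieces reduce the effective sample size, and is this factor the same in every dimension?*

We work under Assumptions 1 and 2 below, which require a separating intensity threshold and a pixel density bounded above and below. In the plane we give a complete answer. The factor is bounded when $\beta\le2$. When $\beta>2$ it is of order $J^{1-2/\beta}$ until $J\asymp n^{1/3}$, where the risk reaches the rate $n^{-2/3}$ of convex sets.

The exponent $1-2/\beta$ does not involve $d$, and the planar lower bound produces the same exponent in every dimension. Nevertheless, it is wrong for all $d\ge4$ and $\beta>2$. For example, when $d=4$ and $n\ge J^5$, the factor is at least a constant times
$$J^{(1-2/\beta)(8\beta-3)/(8\beta-4)}.$$
The additional difficulty comes from long ridges in rational directions. Each ridge reaches the boundary in many small wells centered at lattice points and misses all the other wells.

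Section 2 presents the estimator and the lattice construction. Section 3 states the main results, and Section 4 concludes. All proofs are in Appendix A.

### 1.1 Related work

**Boundary estimation.** Minimax rates for smooth and convex sets go back to Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995). Li and Ghosal (2017) and Syring and Martin (2020) give Bayesian and Gibbs posterior procedures. Intersections of smooth pieces in general dimension are used by Imaizumi and Fukumizu (2019) and Kim, Ohn and Kim (2021), with the number of pieces fixed.

**Entropy of maxima.** General bounds for $J$-fold maxima are linear in $J$ up to logarithms (Attias and Kontorovich, 2024). For $\beta\le2$, bounds free of $J$ follow from the entropy of convex functions (Dudley, 1974; Bronshtein, 1976) and smoothing, as in Hundrieser, Staudt and Munk (2024). We include that case for completeness. Our contribution concerns $\beta>2$.

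**Envelopes and lattices.** Counting the pieces of an envelope through alternations is the method of Davenport and Schinzel (1965); see Sharir and Agarwal (1995). Here two pieces may cross arbitrarily often, so we use alternations to control derivatives. Touching a paraboloid at separated points is the classical lower bound for convex functions. Our arrangement of the paraboloids is related to the orchard problem of Pólya (1918) and to the point–line configurations of Cohen, Pohoata and Zakharov (2025).

### 1.2 Notation

Let $d\ge2$, $m=d-1$, $s=\lceil\beta\rceil-1$ and $r>0$. The ball $\mathcal H^\beta(r)$ consists of the functions on $[0,1]^m$ whose partial derivatives of order at most $s$ are bounded by $r$, those of order $s$ being $(\beta-s)$-Hölder with constant $r$.

Let $\mathcal S_J$ be the class of intersections of $J$ subsets of $[0,1]^d$, each of the form $\{x_i\ge h(x_{-i})\}$ or $\{x_i\le h(x_{-i})\}$ with $h\in\mathcal H^\beta(r)$. For $d=2$ this is Assumption 3 of Kim and Ohn (2026), up to the convention at integer $\beta$. Put
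$$\mathfrak R_n(J)=\inf_{\widehat\Gamma}\sup_{\Gamma_\star\in\mathcal S_J}\mathsf E\,\lambda(\widehat\Gamma\triangle\Gamma_\star),\qquad 
\mathcal F_J=\Big\{\max_{j\le J}h_j:h_j\in\mathcal H^\beta(r)\Big\}.$$
Let $H_q(\epsilon,J)$ be the logarithm of the $\epsilon$-covering number of $\mathcal F_J$ in $\mathcal L_q$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,\beta,r,q$ and the quantities in Assumptions 1 and 2. They never depend on $n$, $J$ or $\epsilon$.

## 2 Methodology

### 2.1 Hinge-loss minimization

We retain the two distributional assumptions of Kim and Ohn (2026).

**Assumption 1 (Loss function).** There are given $\xi\in\mathbb R$ and $\kappa,\tau>0$ with $F_{\rm in}(\xi)<\kappa/(\kappa+\tau)<F_{\rm out}(\xi)$.

**Assumption 2 (Pixel distribution).** The density of $\mathsf Q$ lies between $1/A$ and $A$.

Their loss is
$$\ell_g(y,x)=\kappa\mathbb 1(y>\xi)(1-g(x))_++\tau\mathbb 1(y\le\xi)(1+g(x))_+.$$
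Our upper bounds use it through the following standard inequality.

**Proposition 1 (Risk bound).** *Under Assumptions 1 and 2, for each $\epsilon>0$ there is a finite class of decision functions over which empirical minimization of $\ell_g$ gives*
$$\sup_{\Gamma_\star\in\mathcal S_J}\mathsf E\,\lambda(\widehat\Gamma\triangle\Gamma_\star)\lesssim\epsilon+\frac{1+H_1(\epsilon,J)}n .$$

### 2.2 A lattice construction

For the lower bounds, we place a small paraboloid at each point of $\mathbb Z^m$ and touch these paraboloids from below. A function that is constant along a subspace $V$ can touch at $z+p$ for every $z\in V\cap\mathbb Z^m$, provided that $p\perp V$. It must also stay below all the other paraboloids. The next lemma supplies many suitable pairs $(p,V)$.

**Lemma 1 (Unobstructed subspaces).** *Let $0\le k\le m-1$. There is $c_0\in(0,1/5]$ with the following property. For $L\ge1$, put $R=c_0L^{-k/(m-k)}$ and $w=RL^{-m}$. The ball $B(0,R)\subset\mathbb R^m$ contains a $w$-separated set $\mathcal P$ with $|\mathcal P|\asymp(R/w)^m$ such that each $p\in\mathcal P$ is orthogonal to a $k$-dimensional subspace $V_p$ satisfying*

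1. *$|z|\ge c_0L$ for every nonzero $z\in\mathbb Z^m\cap V_p$;*
2. *$\operatorname{dist}(z,V_p)\ge5R$ for every $z\in\mathbb Z^m\setminus V_p$.*

For $\beta>2$ and $0\le k\le m-1$, define
$$\nu=\frac k{d-k},\qquad D=m-\nu+\frac{2(m-k)}{\beta-2},\qquad U=J^{1/D}.\tag{2.1}$$

**Proposition 2 (A hypercube of boundaries).** *Let $\beta>2$, $0\le k\le m-1$, $J\ge1$ and $S\ge U^{2/(\beta-2)}$. There are numbers*
$$N\asymp U^{m-\nu}S^m,\qquad\eta\asymp S^{-\beta},\qquad v\asymp(US)^{-m},$$
*disjoint balls $B_1,\dots,B_N\subset[0,1]^m$ of volume $v$, and functions $f_\omega\in\mathcal F_J$, $\omega\in\{0,1\}^N$, with values in $(0,1)$, such that for every $\omega$:*

*(a) $f_\omega=f_0+\eta\omega_a$ on $B_a$, for each $a$;*

*(b) $\sum_{a:\omega_a=1}\|f_\omega-f_{\omega-e_a}\|_1\lesssim Nv\eta$, where $e_a$ is the $a$th unit vector.*

*For $J=U=1$, the conclusion holds for all $\beta>0$ and $S\ge1$.*

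## 3 Theory

### 3.1 Planar images

For $f$ on $[0,1]$, let $P_\epsilon(f)$ be the smallest number of pieces of a piecewise polynomial of degree at most $\max\{s,2\}$ that is uniformly within $\epsilon$ of $f$.

**Theorem 1 (Approximation).** *Let $d=2$. For all $J\ge1$, $f\in\mathcal F_J$ and $0<\epsilon\le1$,*
$$P_\epsilon(f)\lesssim\Psi(\epsilon,J):=\begin{cases}\epsilon^{-1/\beta},&\beta\le2,\\ \min\{J^{1-2/\beta}\epsilon^{-1/\beta},\ \epsilon^{-1/2}\},&\beta>2.\end{cases}$$

**Theorem 2 (Exact planar rate).** *Let $d=2$. Under Assumptions 1 and 2, for all $n,J\ge1$,*
$$\mathfrak R_n(J)\asymp\begin{cases}n^{-\beta/(\beta+1)},&\beta\le2,\\ \min\{(J^{1-2/\beta}/n)^{\beta/(\beta+1)},\ n^{-2/3}\},&\beta>2.\end{cases}$$
*Moreover, $H_q(\epsilon,J)\asymp\Psi(\epsilon,J)$ for $1\le q<\infty$ and all $\epsilon$ below a positive constant.*

**Remark 1.** When $\beta>2$ and $J$ grows like any positive power of $n$, no estimator attains the rate $n^{-\beta/(\beta+1)}$, even up to logarithms. All our lower bounds allow the estimator to know $\mathsf Q$, $F_{\rm in}$ and $F_{\rm out}$, and they hold also for noiseless images.

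### 3.2 Higher-dimensional images

With $\nu$ and $D$ as in (2.1), and $1\le q\le\infty$, define
$$\theta_{k,q}=\frac{m-\nu-m\nu/(q\beta)}D=\Big(1-\frac2\beta\Big)\Big(1+\frac{\nu\{2(m-k)-m/q\}}{(\beta-2)D}\Big).\tag{3.1}$$

**Theorem 3 (Lower bounds).** *Let $d\ge2$, $\beta>2$, $0\le k\le d-2$ and $J\ge1$.*

*(i) Under Assumption 2, for all $n\ge J^{d+1}$,*
$$\mathfrak R_n(J)\gtrsim(J^{\theta_{k,1}}/n)^{\beta/(\beta+d-1)}.$$

*(ii) For $1\le q\le\infty$ and $\epsilon\le cJ^{-2}$, where $c>0$ is a constant,*
$$H_q(\epsilon,J)\gtrsim J^{\theta_{k,q}}\epsilon^{-(d-1)/\beta}.$$

The choice $k=0$ gives the planar exponent. For $k\ge1$, (3.1) exceeds it exactly when $2q(m-k)>m$. This has three consequences.

- For $d\ge4$, we have $\theta_{1,1}>1-2/\beta$. At $n=J^{d+1}$, the risk exceeds $(J^{1-2/\beta}/n)^{\beta/(\beta+d-1)}$ by a power of $n$.
- For $d=3$, the entropy exponent exceeds $1-2/\beta$ in every $\mathcal L_q$ with $q>1$.
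- In the uniform norm, $\theta_{d-2,\infty}=1-4/\{d(\beta-2)+4\}$.

The last bound has the right order in $d$.

**Theorem 4 (Upper bound).** *Let $\beta>2$ and $\theta>\bar\theta:=1-2/\{m(\beta-2)+2\}$. For all $J\ge1$ and $0<\epsilon\le1$,*
$$H_\infty(\epsilon,J)\le C_\theta J^\theta\epsilon^{-m/\beta}\log(2/\epsilon).\tag{3.2}$$
*Under Assumptions 1 and 2, also $\mathfrak R_n(J)\le C_\theta(J^\theta\log n/n)^{\beta/(\beta+m)}$ for $n\ge2$.*

Let $\theta^*$ be the infimum of the exponents for which (3.2) holds. Theorem 4 and Theorem 3 at $\epsilon=cJ^{-2}$ determine $1-\theta^*$ within a factor of two:
$$\frac2{(d-1)(\beta-2)+2}\le1-\theta^*\le\frac4{d(\beta-2)+4}.$$

## 4 Concluding remarks

For planar images, the restriction to a fixed number of pieces can be removed at no cost precisely when $\beta\le2$. For smoother pieces, the effective sample size is divided by $J^{1-2/\beta}$ until the convex rate is reached. From dimension four on, a larger power of $J$ is unavoidable.

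We have not determined the exact exponent for $\beta>2$ and $d\ge3$. Three-dimensional images with symmetric difference error are the critical case of our construction, since $2q(m-k)=m$ there for $k=1$. Our upper bounds use finite classes, and we make no claim about efficient computation or the adaptive calibration scheme of Kim and Ohn.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Group the pieces by orientation. Then $\Gamma_\star$ is an intersection of at most $2d$ regions, each bounded by the graph of some $\pm f$ with $f\in\mathcal F_J$. Hence $\mathcal S_J$ has a $2d\epsilon$-net $\mathcal N$ in symmetric difference with $\log|\mathcal N|\lesssim1+H_1(\epsilon,J)$. We minimize over $g_\Gamma=2\mathbb 1_\Gamma-1$, $\Gamma\in\mathcal N$.

The variable $Z_\Gamma=\ell_{g_\Gamma}-\ell_{g_{\Gamma_\star}}$ is bounded and vanishes unless $X\in\Gamma\triangle\Gamma_\star$. On that set its conditional mean is $2\{\kappa-(\kappa+\tau)F_{\rm in}(\xi)\}$ or $2\{(\kappa+\tau)F_{\rm out}(\xi)-\kappa\}$. Both are positive, so
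$$\mathcal E(\Gamma):=\mathsf EZ_\Gamma\asymp\lambda(\Gamma\triangle\Gamma_\star),\qquad\mathsf EZ_\Gamma^2\lesssim\mathcal E(\Gamma).$$
Thus $\mathsf Ee^{-tZ_\Gamma}\le e^{-t\mathcal E(\Gamma)/2}$ for a small constant $t>0$. With $\bar Z_\Gamma$ the sample mean, Jensen's inequality gives
$$\mathsf E\max_{\Gamma\in\mathcal N}\{\mathcal E(\Gamma)/2-\bar Z_\Gamma\}\le\log|\mathcal N|/(tn).$$
Finally, $\mathsf E\bar Z_{\widehat\Gamma}\le\min_{\Gamma\in\mathcal N}\mathcal E(\Gamma)\lesssim\epsilon$. ∎

### A.2 Proof of Lemma 1

For $k=0$, take a maximal $w$-separated set and $V_p=\{0\}$. Let $k\ge1$, so that $m\ge2$. We use two classical results.

- *Minkowski's second theorem.* The successive minima of a symmetric convex body $\mathcal B$ with respect to $\mathbb Z^m$ have product at most $2^m/\operatorname{vol}\mathcal B$.
- *Schmidt (1968).* The number of primitive sublattices of $\mathbb Z^m$ of a given positive rank and determinant at most $t$ is $O(t^m)$. Primitive means of the form $\mathbb Z^m\cap W$ for a subspace $W$. The full-rank case is trivial.

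Let $u$ be uniform on the unit sphere. The orthogonal projection $\Pi_V$ onto a subspace of dimension $j<m$ satisfies
$$\mathsf P(|\Pi_Vu|\le t)\lesssim t^j.\tag{A.1}$$
Until $c_0$ is chosen, constants do not depend on it.

*Step 1: a subspace nearly orthogonal to $u$.* The body $\mathcal B_u=\{x:|x|\le L,\ |u\cdot x|\le L^{1-m}\}$ has volume $\asymp1$. By (A.1), the probability that $c_1\mathcal B_u$ contains a nonzero lattice point is at most
$$C\sum_{0<|z|\le c_1L}\frac{c_1L^{1-m}}{|z|}\lesssim c_1^m.$$
Fix $c_1$ to make this probability at most $1/4$, and consider $u$ outside this event.

By Minkowski's theorem, $C\mathcal B_u$ contains $m$ independent integer vectors. Their determinant has absolute value at least one. Expanding it along the $u$-coordinate shows that some $m-1$ of them span a parallelepiped of volume $\gtrsim L^{m-1}$. Their lengths are $O(L)$, so all singular values of their matrix are $\asymp L$. Keep $k$ of them, $b_1,\dots,b_k$, with span $V$. Then
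$$\Big|\sum_it_ib_i\Big|\asymp L|t|\quad(t\in\mathbb R^k),\qquad|\Pi_Vu|\lesssim L^{-m}.\tag{A.2}$$
If $c_0$ is small, every $z\in V$ with $|z|<c_0L$ lies in $c_1\mathcal B_u$. This gives property 1.

*Step 2: few subspaces are obstructed.* Call an integer tuple $(b_1,\dots,b_k)$ satisfying the first part of (A.2) *bad* if some $z\in\mathbb Z^m\setminus V$ has $\operatorname{dist}(z,V)<5R$. Subtracting an integer combination of the $b_i$, we may assume $|z|\lesssim L$.

The primitive lattice $\Lambda=\mathbb Z^m\cap\operatorname{span}(V,z)$ has rank $k+1$ and $1\le\det\Lambda\lesssim RL^k$. It contains $k+1$ independent vectors of length $O(L)$, so its Voronoi cell has diameter $O(L)$. It therefore has $O(L^{k+1}/\det\Lambda)$ points of length $O(L)$. Summing Schmidt's bound over dyadic ranges of the determinant, the number of bad tuples is at most
$$C\sum_{\det\Lambda\le CRL^k}\Big(\frac{L^{k+1}}{\det\Lambda}\Big)^k\lesssim L^{k(k+1)}(RL^k)^{m-k}=c_0^{m-k}L^{km}.$$
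By (A.1), a given tuple satisfies the second part of (A.2) with probability $O(L^{-km})$. For small $c_0$, the probability that some bad tuple does so is at most $1/4$.

*Step 3: the points.* At least half of all directions $u$ thus have a subspace $V$ with properties 1 and 2 and $|\Pi_Vu|\lesssim L^{-m}$. For $x\in B(0,R)$ in such a direction, $p=x-\Pi_Vx$ is orthogonal to $V$, lies in $B(0,R)$, and is within $Cw$ of $x$.

Let $\mathcal P$ be a maximal $w$-separated set of these points. The balls of radius $(C+1)w$ around $\mathcal P$ cover half the volume of $B(0,R)$, so $|\mathcal P|\gtrsim(R/w)^m$. Separation gives the reverse bound. ∎

### A.3 Proof of Proposition 2

Fix a smooth $\psi:\mathbb R^m\to[0,1]$ that equals one on $B(0,1/10)$ and is supported in the open ball of radius $1/2$. Put $y_0=\min\{r,1\}/2$.

If $J$ is bounded by a constant, one function suffices, for any $\beta>0$. Cut $[0,1]^m$ into $\lceil S\rceil^m$ cubes, and add to $y_0$ a rescaled copy of $\psi$ of height $cS^{-\beta}\omega_a$ in cube $a$. We may therefore assume that $J$ is large.

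For $L\ge1$ to be chosen, apply Lemma 1 and set
$$U_0=L/w\asymp L^{m(d-k)/(m-k)},\qquad T=U_0^{2/(\beta-2)},\qquad K=LT.$$
Then
$$R^m\asymp U_0^{-\nu},\qquad R^{m-k}\asymp L^{-k},\qquad(w/K)^2=T^{-\beta}.\tag{A.3}$$

*Step 1: ridges.* A *site* is a point $z+p$ with $z\in\mathbb Z^m\cap[-K,K]^m$ and $p\in\mathcal P$. There are $\asymp(RK/w)^m\asymp U_0^{m-\nu}T^m$ sites, and the balls of radius $w/10$ around them are disjoint. Assign to $z+p$ the *ridge*
$$\phi_{z,p}(y)=2|p|^2-\operatorname{dist}(y,z+2p+V_p)^2 .$$
Ridges are indexed by the pairs $(p,z+V_p)$. For fixed $p$, distinct cosets are $5R$-separated by property 2. The number of ridges is therefore at most
$$C(R/w)^m(K/R)^{m-k}\asymp U_0^{m-\nu}T^{m-k}=U_0^D.$$
By property 1, the sites of one ridge are $c_0L$-separated.

Let $y=z+x$ with $|x-p|\le w/10$. For any $p'\in\mathcal P$, orthogonality of $p'$ and $V_{p'}$ gives
$$\phi_{z,p'}(y)=|x|^2-|x-p'|^2-|\Pi_{V_{p'}^\perp}(x-p')|^2.$$
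Hence $\phi_{z,p}(y)\ge|x|^2-w^2/50$. Now consider a different ridge $\phi_{z',p'}$.

- If $z'-z\in V_{p'}$, then $p'\ne p$, and $\phi_{z',p'}(y)=\phi_{z,p'}(y)\le|x|^2-(0.9w)^2$.
- Otherwise $\operatorname{dist}(y,z'+2p'+V_{p'})\ge5R-1.1R-2R$, so $\phi_{z',p'}(y)\le-R^2\le-w^2$.

Thus, on the ball around a site, its own ridge exceeds every other ridge by at least $w^2/2$.

*Step 2: perturbations.* Give each site $a$ a bit $\omega_a$, and add
$$\frac{w^2}4\,\omega_a\,\psi\Big(\frac{y-a}{c_0L}\Big)$$
to its ridge. The bumps on any one ridge have disjoint supports. Each bump is constant on the ball around its site, because $w\le c_0L$.

*Step 3: screens.* To hide the perturbations away from the lattice, we add the functions
$$4R^2-(y_i-t)^2,\qquad 1\le i\le m,\quad t\in R\mathbb Z,\quad|t|\le4K,\quad\operatorname{dist}(t,\mathbb Z)\ge4R.$$
There are $O(K/R)=O(U_0^D)$ of them. On the balls around the sites they are below $-w^2$. Let $F_\omega$ be the maximum of the perturbed ridges and the screens. By Step 1, $F_\omega=F_0+w^2\omega_a/4$ on the ball around $a$.

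If $y\in[-3K,3K]^m$ has a coordinate at distance at least $5R$ from $\mathbb Z$, some screen is at least $3R^2$ at $y$ and exceeds every perturbed ridge. Within this cube, $F_\omega$ therefore depends on $\omega$ only on a set of volume $O((RK)^m)$.

Switching off a bit lowers $F_\omega(y)$ only if its ridge is the unique maximizer at $y$ and its bump covers $y$. At most one bit has this property. Hence
$$\sum_{a:\omega_a=1}\int_{[-3K,3K]^m}(F_\omega-F_{\omega-e_a})\lesssim w^2(RK)^m.\tag{A.4}$$
The right side is comparable to $w^{m+2}$ times the number of sites.

*Step 4: rescaling.* We have used at most $CU_0^D$ functions, with $C\ge1$. Choose $L\ge1$ so that $CU_0^D=J$. Then $U_0\asymp U$ and $T\le S$. Put $G=\lceil S/T\rceil$, so that $GT\asymp S$.

Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that equals one on $[-2,2]^m$ and is supported in $(-3,3)^m$. For each perturbed ridge or screen $\phi$, the function $\chi(y)K^{-2}\phi(Ky)$ has bounded $\beta$-Hölder norm. Indeed, the quadratic part of $K^{-2}\phi(Ky)$ has bounded coefficients. By (A.3), its disjoint bumps have width $\asymp1/T$ and height at most $T^{-\beta}$.

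Cut $[0,1]^m$ into $G^m$ cubes, each with its own bits. On the cube with center $x_0$, put
$$h_\phi(x)=y_0+cG^{-\beta}\chi(y)K^{-2}\phi(Ky),\qquad y=6G(x-x_0).$$
For small $c$, these functions belong to $\mathcal H^\beta(r)$ and take values in $(0,1)$. Let $f_\omega=\max_\phi h_\phi$.

The number of bits is $\asymp U_0^{m-\nu}(GT)^m$. Their height is $c(GT)^{-\beta}/4$, and each ball has volume $\asymp(w/(GK))^m\asymp(US)^{-m}$. Since $\chi\ge0$ factors out of the maximum, Step 3 gives (a), and (A.4) gives (b). ∎

### A.4 Proof of Theorem 1

We use a consequence of the mean value theorem:

(∗) If $u\in C^t$ is alternately nonnegative and nonpositive at $t+2$ increasing points, then each of $u,u',\dots,u^{(t)}$ has a zero in their convex hull.

**Lemma 2.** *Let $u_1,\dots,u_J$ be functions on a compact interval $I$ whose second derivatives are $\gamma$-Hölder with constant $\Lambda$, where $0<\gamma\le1$. Then $I$ can be cut into at most $C_\gamma(J+\sqrt{\Lambda|I|^{2+\gamma}/\epsilon})$ intervals, on each of which some $u_j$ is within $\epsilon$ of $f=\max_ju_j$.*

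*Proof.* Start at the left endpoint $x_0$. Given $x_i$, choose $j_i$ with $u_{j_i}(x_i)=f(x_i)$, and let $x_{i+1}$ be the first later point where $f-u_{j_i}=\epsilon$. Stop if there is none; this eventually happens by uniform continuity. Call $x_i$ a *visit* of $j_i$, and call $I_i=[x_i,x_{i+1}]$ a *step* with indices $j_i,j_{i+1}$. It suffices to count steps.

*A local count.* Suppose that both endpoints of an interval $H$ are visits of $j$. Call $j'$ *close* if $|u_{j'}''-u_j''|\le\mu$ on $H$. We claim that
$$\#\{\text{steps in }H\text{ with both indices close}\}\le|H|\sqrt{\mu/\epsilon}.\tag{A.5}$$
Subtract $u_j-\mu x^2/2$ from all functions, including $f$. The close functions become convex on $H$. For visits $x_i<x_l$ in $H$ with close indices,
$$u_{j_i}'(x_i)\le\frac{f(x_l)-f(x_i)}{x_l-x_i}\le u_{j_l}'(x_l).$$
When $l=i+1$, the first inequality has slack at least $\epsilon/|I_i|$. These slopes increase by $\mu|H|$ in total, so the counted steps satisfy $\sum\epsilon/|I_i|\le\mu|H|$. Since $\sum|I_i|\le|H|$, the Cauchy–Schwarz inequality gives (A.5).

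*Owners.* Let $H_j$ be the convex hull of the visits of $j$. Discard the at most $2J$ steps that begin at the last visit of an index or end at the first visit of an index. If a remaining step has indices $j,j'$, then visits occur in the order $j',j,j',j$. By (∗), $(u_j-u_{j'})''$ has a zero in the interval $H_j\cup H_{j'}$. Let the index with the longer hull *own* the step, breaking ties arbitrarily.

For each owner $j$, choose $\Delta=2^{-l}|I|$ with $\Delta\le|H_j|<2\Delta$, and a point $z\in H_j$ of the grid of spacing $\Delta$ in $I$. Let $H_j^-$ and $H_j^+$ be the hulls of the visits of $j$ strictly before and strictly after $z$. Every step owned by $j$ has a visit of $j$ as an endpoint, so all but at most ten of them lie in $H_j^-$ or $H_j^+$. Discard the exceptions.

*Counting for fixed $(\Delta,z)$.* Suppose that two owners $j,j'$ with these parameters have intersecting hulls $H_j^-,H_{j'}^-$, and that $j$ is visited first. Since $j'$ has a visit at or after $z$, visits occur in the order $j,j',j,j'$. So $(u_j-u_{j'})''$ again has a zero. All the zeros found for these parameters lie within $4\Delta$ of $z$.

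Choose a minimal subfamily of the hulls $H_j^-$ with the same union. It covers no point more than twice, so its total length is at most $4\Delta$. A step lying in the left hull of its owner lies in a member $H_j^-$ of this subfamily, because hull endpoints are visits. By the zeros found above, both its indices are close to $j$ with $\mu=4\Lambda(8\Delta)^\gamma$.

By (A.5), there are $O(\Delta\sqrt{\Lambda\Delta^\gamma/\epsilon})$ such steps. Right hulls are symmetric. Summing over the $O(|I|/\Delta)$ points $z$, and then over dyadic $\Delta$, proves the lemma. ∎

We now prove the theorem. It is enough to achieve accuracy $O(\epsilon)$.

*Bounds free of $J$.* A convex function on $[0,1]$ whose slopes range over an interval of length $V$ is within $V/N^2$ of a piecewise affine function with at most $2N$ pieces. To see this, cut at the multiples of $1/N$ and where the slope crosses $N-1$ equally spaced levels. For $\beta>2$, apply this to $f+rx^2/2$ to get $P_\epsilon(f)\lesssim\epsilon^{-1/2}$.

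For $1<\beta\le2$, extend each $h_j$ by its tangent lines at the endpoints and convolve with an even smooth kernel of bandwidth $\epsilon^{1/\beta}$. The error is $O(\epsilon)$ and the second derivatives are $O(\epsilon^{1-2/\beta})$. The same argument gives $O(\epsilon^{-1/\beta})$ pieces. For $\beta\le1$, $f$ is itself $\beta$-Hölder, and piecewise constants suffice.

It remains to treat $\beta>2$ and $J^2\epsilon\le1$. Choose a dyadic $\delta\le1$ with $\delta^\beta\asymp J^2\epsilon$, and put
$$N_0=J/\delta\asymp\sqrt{\delta^{\beta-2}/\epsilon}\asymp J^{1-2/\beta}\epsilon^{-1/\beta}.$$

*The case $2<\beta\le3$.* Apply Lemma 2 with $\gamma=\beta-2$ on each dyadic interval of length $\delta$. Cut further at the multiples of $\epsilon^{1/\beta}$, and replace each selected $h_j$ by a Taylor polynomial. This gives $O(N_0)$ pieces.

*The case $\beta>3$.* We use half-open intervals; the endpoint $1$ is handled by continuity. Say that $j$ *touches* at $x$ if $h_j(x)=f(x)$. Fix a power of two $B\ge2(s+1)$, and let $a=2s+5$ and $b=\lceil a\beta\rceil$. For $t\ge0$, put
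$$M_t=B^t,\qquad\Delta_t=\delta M_t^a,\qquad\rho_t=\Delta_tM_t^{-b}.$$
Let $t_*$ be the first $t$ with $\Delta_t>1$.

For $1\le t<t_*$, a *window* of stage $t$ is a dyadic interval $W$ of length $\Delta_tM_t^{-i}$ with $0\le i<b$. Divide it into $M_t$ equal blocks. For each choice of $s+2$ blocks, form the *cluster* $(W,\mathcal A)$, where $\mathcal A$ consists of the indices that touch in every chosen block. Stage $t_*$ has the single cluster $([0,1),\{1,\dots,J\})$.

In a cluster of stage $t$,
$$|h_j'''-h_{j'}'''|\le2r\Delta_t^{\beta-3}\quad\text{on }W,\qquad j,j'\in\mathcal A.\tag{A.6}$$
This is immediate for $t=t_*$. For $t<t_*$, take touching points of $j$ and $j'$ alternately in the chosen blocks, apply (∗), and integrate the Hölder bound down from order $s$. Each point lies in the windows of at most $D_t=bM_t^{s+2}$ clusters of stage $t$.

The *stage* of a touching pair $(j,x)$ is the first stage having a cluster with $j\in\mathcal A$ and $x\in W$. Call the dyadic intervals of length $\rho_t$ *cells* of stage $t$.

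For each $j$, its points of stage $t$ meet $O(1/\Delta_t)$ cells. Indeed, if $t\ge2$ and a window of stage $t-1$ contains such a point, then $j$ touches in at most $s+1$ of its blocks. Iterating $b$ times covers these points by at most $(s+1)^b/\Delta_{t-1}$ dyadic intervals of length $\rho_{t-1}$. This bound is trivial for $t=1$. The claim follows because $\Delta_t/\Delta_{t-1}$ and $\rho_{t-1}/\rho_t$ are constants.

For a cluster of stage $t$ and a cell $I\subset W$, let $\mathcal A_I$ contain those $j\in\mathcal A$ having a point of stage $t$ in $I$. If this set is nonempty, subtract one of its functions from all of them and apply Lemma 2 with $\gamma=1$ and (A.6). This gives
$$O\Big(|\mathcal A_I|+\sqrt{\Delta_t^{\beta-3}\rho_t^3/\epsilon}\Big)$$
intervals. Cutting at the multiples of $\epsilon^{1/\beta}$ adds at most $1+\rho_t\epsilon^{-1/\beta}\le2+\sqrt{\rho_t^\beta/\epsilon}$ intervals, which is within the same bound.

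On each interval, replace the selected $h_j$ by a Taylor polynomial, and call the result an *arc*. Since $b\ge a\beta$, the number of arcs of stage $t$ satisfies
$$A_t\lesssim D_t\Big(J/\Delta_t+\sqrt{\Delta_t^{\beta-3}\rho_t/\epsilon}\Big)\lesssim D_tN_0M_t^{-a}.$$

Let $g_t$ be their pointwise maximum, with value $-\infty$ where there is no arc. At most $D_t$ of these arcs lie over any point, so at most $A_tD_t$ pairs overlap. Two distinct polynomials cross at most $s$ times. Hence the number of pieces of $g_t$ is
$$O(1+A_tD_t)=O(1+N_0B^{-t})=O(N_0B^{-t}),$$
where we used $B^{t_*-1}\le1/\delta\le N_0$.

The maximum of two functions with $P$ and $P'$ pieces has at most $(s+1)(P+P')$ pieces. Merging from the last stage to the first shows that $g=\max_tg_t$ has at most $C\sum_t(s+1)^tN_0B^{-t}\lesssim N_0$ pieces.

Every arc is at most $f+O(\epsilon)$. At every $x$ some index touches, and a cluster at the stage of that pair supplies an arc that is at least $f(x)-O(\epsilon)$. Thus $\|g-f\|_\infty\lesssim\epsilon$. ∎

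### A.5 Proof of Theorem 2

The following coding argument is of the type introduced by Birman and Solomyak (1967).

**Lemma 3.** *Let $V\ge1$ and $\alpha>0$. Suppose that a uniformly bounded class of continuous functions satisfies $P_t(f)\le Vt^{-\alpha}$ for all $t\in(0,1]$. For $1\le q<\infty$, its $\mathcal L_q$ entropy at accuracy $\epsilon\le1$ is $O(V\epsilon^{-\alpha})$.*

*Proof.* Let $\pi_l$ be the $\mathcal L_2$ projection onto piecewise polynomials of the given degree on the dyadic intervals of length $2^{-l}$. On each such interval, expand $\pi_{l+1}f-\pi_lf$ in a rescaled fixed basis, normalized in the uniform norm. Level $l$ has $n_l\asymp2^l$ coefficients, all bounded.

The coefficients on an interval are $O(t)$ if $f$ is within $t$ of a polynomial there. So at each level, $O(Vt^{-\alpha})$ coefficients exceed $t$ in absolute value.

Put $N=V\epsilon^{-\alpha}$, choose $l_0$ with $2^{l_0}\asymp N$, and write $i=l-l_0$. Round the coefficients of level $l$ toward zero to multiples of $t_l=\epsilon2^{i/(2q)}$. The levels with $i\le0$ contribute total error $O(\epsilon)$. For $i>0$, only $O(N2^{i/4})$ coefficients exceed $\epsilon2^{-i/(4\alpha)}$. The $q$th power of the error at that level is therefore at most
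$$C\epsilon^q(2^{-qi/(4\alpha)}+2^{-i/4}).$$
These errors also sum to $O(\epsilon)$.

Level $l$ is now encoded by an integer vector $z$ with at most $A_ly^{-\alpha}$ entries of size at least $y$, for each $y\ge1$. Here $A_l=CN2^{-\alpha i/(2q)}$. Both $\sum_a\log(1+|z_a|)$ and the logarithm of the number of possible supports are
$$O\big(\min\{n_l,A_l\}(1+|i|)\big).$$
A nonzero integer $z_a$ has a prefix code of length $O(\log(1+|z_a|))$, and the levels with $A_l<1$ vanish. Summing over $l$ gives $O(N)$ bits. Encoding $\pi_0f$ costs another $O(\log(2/\epsilon))=O(N)$ bits. ∎

Theorem 1 and Lemma 3 give $H_q(\epsilon,J)\lesssim\Psi(\epsilon,J)$. Proposition 1, with $\epsilon$ equal to the claimed rate, gives the upper bound on $\mathfrak R_n(J)$.

For $\beta>2$, the lower bounds follow from Theorem 3 with $d=2$ and $k=0$. As the classes increase with $J$, we may apply it with $\min\{J,\lfloor n^{1/3}\rfloor\}$ pieces for the risk and $\min\{J,\lfloor\sqrt{c/\epsilon}\rfloor\}$ pieces for the entropy. For $\beta\le2$, the argument of the next subsection applies with $J=U=1$ and the requirement $S\ge1$. ∎

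### A.6 Proof of Theorem 3

Since $\nu\le(m-1)/2$ and $m-k\ge1$, we have
$$\frac\beta{\beta-2}\le D,\qquad\frac{2\beta}{\beta-2}+\nu\le2D.\tag{A.7}$$

*(i)* We use Assouad's method. Take the family of Proposition 2, and let $\Gamma_\omega=\{x_d\ge f_\omega(x_{-d})\}\in\mathcal S_J$. The sets
$$C_a=\{x:x_{-d}\in B_a,\ f_0(x_{-d})\le x_d<f_0(x_{-d})+\eta\}$$
are disjoint and have volume $v\eta$. By (a), $C_a$ is contained in $\Gamma_\omega$ if $\omega_a=0$ and is disjoint from it otherwise.

Let $\omega,\omega'$ differ only in coordinate $a$. The two samples can be coupled to agree unless a pixel falls in $\Gamma_\omega\triangle\Gamma_{\omega'}$. Their total variation distance is thus at most $nA\|f_\omega-f_{\omega'}\|_1$. For any estimator, the two expected errors on $C_a$ sum to at least
$$v\eta\,(1-nA\|f_\omega-f_{\omega'}\|_1).$$
Sum over the $N2^{N-1}$ edges of the hypercube, divide by $2^N$, and use (b). This gives
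$$\mathfrak R_n(J)\ge Nv\eta\,(1/2-Cnv\eta).$$

Choose $S=C'(nU^{-m})^{1/(m+\beta)}$, with $C'\ge1$ so large that $Cnv\eta\le1/4$. The requirement $S\ge U^{2/(\beta-2)}$ holds when $n\ge U^{(m+2)\beta/(\beta-2)}$. By (A.7), this follows from $n\ge J^{d+1}$. Therefore
$$\mathfrak R_n(J)\gtrsim U^{-\nu}S^{-\beta}\asymp\big(U^{m-\nu-m\nu/\beta}/n\big)^{\beta/(m+\beta)}.$$

*(ii)* By the Varshamov–Gilbert bound, there are at least $e^{N/8}$ vectors $\omega$ at mutual Hamming distance at least $N/4$. By (a), the corresponding functions are separated in $\mathcal L_q$ by
$$\eta(Nv/4)^{1/q}\asymp S^{-\beta}U^{-\nu/q}.$$
This exceeds $2\epsilon$ for $S=c'(\epsilon U^{\nu/q})^{-1/\beta}$ with small $c'$. By (A.7), this $S$ is admissible when $\epsilon\le cJ^{-2}$. Hence
$$H_q(\epsilon,J)\ge N/8\asymp U^{m-\nu-m\nu/(q\beta)}\epsilon^{-m/\beta}.$$
Substituting $U=J^{1/D}$ completes both parts. ∎

### A.7 Proof of Theorem 4

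We use two published results.

- *Wongkew (1993).* The zero set of a nonzero polynomial of degree at most $s$ meets at most $C_0M^{m-1}$ of the $M^m$ congruent closed subcubes of a cube. Here $C_0$ depends only on $m$ and $s$.
- *Bronshtein (1976).* Uniformly bounded, uniformly Lipschitz convex functions on a cube have uniform entropy $O(\epsilon^{-m/2})$. Adding a quadratic gives the same bound for maxima of families bounded in $C^2$.

Fix an integer $M>C_0$ with $\log C_0/\log M\le\theta-\bar\theta$. Choose integer powers $\sigma\le1$ and $T=M^l\ge1$ of $M$ with $\sigma\asymp\epsilon^{1/\beta}$ and $T\asymp J^{1-\bar\theta}$. Note that $T^{m(\beta-2)/2}\asymp J^{\bar\theta}$. If $\sigma T>1$, Bronshtein's bound already gives (3.2). Assume $\sigma T\le1$.

Divide each grid cube $W$ of side $\rho\in\{\sigma M,\dots,\sigma M^l\}$ into $M^m$ blocks. For each set of more than $C_0M^{m-1}$ blocks, form the cluster of indices that touch $f=\max_jh_j$ in all of them. There are boundedly many clusters for each $W$.

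The difference $u$ of two functions in a cluster has a zero in each chosen block. By Wongkew's bound and compactness, a polynomial of degree at most $s$ with uniform norm one on $W$ has absolute value at least $c_M>0$ throughout all but at most $C_0M^{m-1}$ blocks. This is a discrete Remez inequality in the sense of Yomdin (2011). Apply it to the Taylor polynomial of $u$. After rescaling $W$ to the unit cube, we obtain $\|u\|_{C^2}\lesssim\rho^\beta$.

The maximum over a cluster is thus a polynomial with bounded coefficients plus a maximum of functions of rescaled $C^2$ norm $O(\rho^\beta)$. It can be encoded to accuracy $\epsilon$ with $O(\log(2/\epsilon)+(\rho^\beta/\epsilon)^{m/2})$ bits. Summing over the cubes and scales gives
$$O\big(\sigma^{-m}\{\log(2/\epsilon)+T^{m(\beta-2)/2}\}\big)$$
bits.

Now fix $j$, and consider its touching points that lie in no cube having a cluster containing $j$. In a cube $W$ containing such a point, $j$ touches in at most $C_0M^{m-1}$ blocks. Iterating, these points are covered by at most
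$$(\sigma T)^{-m}(C_0M^{m-1})^l=\sigma^{-m}T^{-1+\log C_0/\log M}\lesssim\sigma^{-m}J^{\theta-1}$$
cubes of side $\sigma$. For each of them, record its position and a rounded Taylor polynomial of $h_j$, using $O(\log(2/\epsilon))$ bits.

Every recorded function is at most $f+O(\epsilon)$ on its cube, and at each point one of them is at least $f-O(\epsilon)$. Summing the costs over $j$ proves (3.2). The risk bound follows from Proposition 1. ∎
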